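# How many weights survive $L_{1/2}$ regularization of sigmoidal feedforward neural networks?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear model trained on $J$ samples with an $L_{1/2}$ penalty keeps at most $J$ weights. We determine what replaces this guarantee for tanh networks, with the usual or the smoothed penalty. First, for one hidden layer, the largest number of weights that a local minimizer can keep is exactly $J^2+1$. Second, quadratic growth persists under perfect optimization: there are training sets, fitted exactly by $O(J)$ weights, on which every global minimizer keeps more than $J^2/4$. Third, for $L$ hidden layers and $J\ge5$, the maximum over local minimizers lies between $(J-2)(J-3)^L$ and $J+J^2+\dots+J^{L+1}$. It is therefore asymptotic to $J^{L+1}$ at every fixed depth, and five samples can keep more than $2^L$ weights alive. The batch gradient method retains these local solutions' weights from an open set of initial values.

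*Key words:* Feedforward neural networks, Smoothing $L_{1/2}$ regularization, Pruning, Sparsity of minimizers

## 1. Introduction

A standard way to obtain a small network is to train a large one with a penalty and discard the weights that become negligible [2]. Wu, Fan, Zurada, Wang, Yang and Liu [1] used the $L_{1/2}$ penalty [3] for this purpose. They smoothed it near the origin, proved that the resulting batch gradient method converges, and observed many small weights in experiments with tanh networks. Their theorem does not say how many weights remain.

For linear models the answer is known. At a local minimizer, the input columns carrying nonzero weights are linearly independent, so $J$ samples support at most $J$ weights [4, 5]. A network also has only $J$ numbers to fit, which suggests a bound of the same order.

Several upper bounds are available for networks. With one hidden layer, the number of hidden nodes can be bounded in terms of $J$; see Pieper and Petrosyan [6] for nonconvex penalties and de Dios and Bruna [7] for convex ones. The closest work is that of Nakhleh and Nowak [8]. They bound the sparsity of $\ell^p$-minimal ReLU networks with one hidden layer, and prove that these are sparsest interpolants when the exponent is small enough. For deep networks with homogeneous activations and weight decay, Jacot et al. [9] show that $J(J+1)$ nodes per layer suffice at any depth. The representer theorem of Bartolucci et al. [10] allows more general activations, but its width bound grows by a factor $J$ per layer.

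These results leave open whether a sigmoidal network with the $L_{1/2}$ penalty can really keep far more weights than it has samples. We show that it can. We find the exact maximum for local minimizers with one hidden layer, the exact order for global minimizers, and the asymptotic maximum for local minimizers at every depth. To our knowledge, these are the first such lower bounds.

Section 2 fixes the model and the meaning of pruning. Section 3 states the theorems, Section 4 describes the extremal training sets, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Smoothing $L_{1/2}$ regularization and the pruned network

### 2.1. The error function

Let $g=\tanh$, and let $\{\xi^j,O^j\}_{j=1}^J\subset\mathbb R^p\times\mathbb R$ be the training set. The network has $p$ input nodes, $L$ hidden layers and one output node, with consecutive layers fully connected. The case $L=1$ is the network of [1], and we then write $q$ for the number of hidden nodes.

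Each node $v$ has an activation vector $h_v\in\mathbb R^J$ with one entry per sample. For an input node this is a column of the data. For any other node,

$$s_v=\sum_u w_{vu}h_u,\qquad h_v=g(s_v),$$

where $u$ runs over the preceding layer and $g$ acts coordinatewise. We write $z$ for the vector $s_v$ of the output node and $c_i$ for the weights entering it. Put

$$\tilde E(W)=\frac12\sum_{j=1}^J\big(O^j-g(z_j)\big)^2,\qquad P(W)=\sum_w|w|^{1/2},$$

where $w$ runs over all weights. We call $W$ an *exact fit* if $\tilde E(W)=0$. The regularized error of [1] is

$$E(W)=\tilde E(W)+\lambda\sum_w f(w)^{1/2},\qquad
f(t)=\begin{cases}|t|,&|t|\ge a,\\[2pt] -\dfrac{t^4}{8a^3}+\dfrac{3t^2}{4a}+\dfrac{3a}{8},&|t|<a.\end{cases}\tag{2.1}$$

Here $\lambda>0$. We allow $a=0$, which gives the usual penalty $\lambda P$. Note that

$$0\le f(t)^{1/2}-|t|^{1/2}\le\sqrt a.\tag{2.2}$$

For $a>0$ the function $E$ is $C^2$, and the batch gradient method with smoothing regularization (BGMSR) is $W^{n+1}=W^n-\eta\nabla E(W^n)$.

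### 2.2. Surviving weights

Call a weight *large* if $|w|>a$. To prune a network, delete all other weights, and then delete the nodes with no remaining path to the output. Let $N(W)$ be the number of weights left. At a local minimizer with $a=0$, this is simply the number of nonzero weights.

**Definition 2.1.** A training set *holds $N$ weights* in a given architecture if there are $\rho>0$ and a set $S$ of $N$ weights, each on a path in $S$ to the output, with the following properties. For every sufficiently small $\lambda>0$, and then every sufficiently small $a\ge0$:

(i) $E$ has a local minimizer with $|w|\ge\rho$ for all $w\in S$;

(ii) if $a>0$ and $\eta$ is small enough, there is a nonempty open set of initial values from which BGMSR satisfies $|w^n|\ge\rho$ for all $w\in S$ and all $n$.

## 3. Sparsity Results

**Theorem 3.1.** Let $W$ be a local minimizer of $E$, for any training set, any widths, any $\lambda>0$ and any $a\ge0$.

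(i) Every node has at most $J$ large incoming weights. Hence $N(W)\le J+J^2+\dots+J^{L+1}$.

(ii) At most one surviving node of the last hidden layer has $J$ large incoming weights. Hence, for $L=1$,

$$N(W)\le J^2+1.$$

Part (i) is the argument of [4, 5] applied node by node. Part (ii) uses the differential equation $g'=1-g^2$, and its bound is exact.

**Theorem 3.2.** Let $L=1$, $p=J$ and $q\ge J$. There is a training set with orthonormal inputs that holds $J^2+1$ weights.

One might attribute this to poor local minima. However, global minimizers have the same order of growth.

**Theorem 3.3.** Let $L=1$, $m,p\ge1$ and $J=m+p-1$. There are $J$ samples in $[0,1]^p\times(-1,1)$ with the following properties.

(i) For every $q\ge m$ and all sufficiently small $\lambda>0$ and $a\ge0$, every global minimizer of $E$ has $m$ hidden nodes whose $p+1$ weights all exceed $1$ in modulus.

(ii) For $q>m$, there is an exact fit with at most $2J+1$ nonzero weights.

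In particular, the choice $m=\lfloor J/2\rfloor+1$ gives $N(W)\ge\lfloor (J+2)^2/4\rfloor$ for every global minimizer.

Taking $q=m$ shows that $p+q-1$ samples can prevent the removal of even one weight from a $p$–$q$–$1$ network.

Finally, each further hidden layer multiplies the worst case by about $J$.

**Theorem 3.4.** Let $J\ge5$ and $L\ge1$. There is a training set of $J$ samples, with $p\le LJ^2$ inputs, that holds at least

$$(J-2)(J-3)^L$$

weights in every sufficiently wide network with $L$ hidden layers. The same training set has an exact fit with at most $J+L$ nonzero weights.

This training set consists of $O(LJ^3)$ numbers, so the pruned network can be exponentially larger than its data.

For comparison, suppose that $g$ were piecewise linear and that no hidden value $s_{v,j}$ lay at a kink. Then $z$ would be locally affine in the weights of any one layer. The proof of Theorem 3.1(i) would apply to whole layers and give $N(W)\le(L+1)J$.

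## 4. Extremal Examples

We write $e_k$ for the standard unit vectors.

### 4.1. Orthonormal inputs

Let $S_J=\{1,\dots,J\}$, and let $S_i=S_J\setminus\{i\}$ for $i<J$. The training set of Theorem 3.2 is

$$\xi^j=e_j,\qquad O^j=g\Big(R\sum_{i:\,j\in S_i}\beta_i^0\Big),\qquad \beta_i^0=\frac1{4|S_i|^2},\tag{4.1}$$

with $R$ large. Hidden node $i$ is connected to the inputs in $S_i$ and is nearly saturated on those samples. Weakening a connection must be paid for by the output weights, which dominate the penalty.

### 4.2. A fully connected global minimizer

Let $K$ be large, $R=K^{m+1}$ and $x_j=K^{j-m}$. The training set of Theorem 3.3 has targets $O^j=g(Ry_j)$, where

$$\begin{aligned}
\xi^j&=x_je_1,& y_j&=\tfrac12\big(1-(-1)^j\big) &&(1\le j\le m),\\
\xi^{m+k-1}&=e_k,& y_{m+k-1}&=m-\tfrac18 &&(2\le k\le p).
\end{aligned}\tag{4.2}$$

Alternating targets on a line are a classical way to force many hidden nodes [11]. Here they force $m$ nodes with $|c_i|\approx R$. Each remaining sample asks for almost the entire output these nodes can supply. Connecting all of them to it is cheaper than adding a node.

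### 4.3. Deep networks

For Theorem 3.4 we build a tree with branching number $J-3$. One linear combination of its $J$ output values has a nondegenerate maximum in all its weights at once. A single equation then determines exponentially many weights locally. Of the samples, $J-2$ lie where $g$ is concave and supply the curvature. The other two, one saturated and one nearly linear, cancel the first derivatives.

Table 1 evaluates the bounds. The value $J=108$ is the size of the sonar training set in [1].

Table 1: Worst-case number of surviving weights

| Model and type of minimizer | $J=10$ | $J=108$ |
|---|---|---|
| Linear model, local | 10 | 108 |
| $L=1$, global | 36 to 101 | 3025 to 11665 |
| $L=1$, local | 101 | 11665 |
| $L=2$, local | 392 to 1110 | 1168650 to 1271484 |

## 5. Conclusions

The sparsity guarantee of $L_{1/2}$ regularization does not pass from linear models to sigmoidal networks. The worst case for local minimizers rises from $J$ to exactly $J^2+1$ with one hidden layer, and to $(1+o(1))J^{L+1}$ with a fixed number $L$ of hidden layers. With one hidden layer, the worst case for global minimizers is also quadratic.

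Our examples use small $\lambda$ and specially chosen data, and we make no claim about typical training sets. Two questions remain open. One is the leading constant for global minimizers with one hidden layer, which lies between $1/4$ and $1$. The other is whether global minimizers can grow exponentially with depth.

## 6. Appendix

### 6.1. Upper bounds

*Proof of (i) of Theorem 3.1.* Fix a node $v$. Suppose that the vectors $h_u$ with $|w_{vu}|>a$ satisfy a nontrivial relation $\sum_u\alpha_uh_u=0$. Replacing $w_{vu}$ by $w_{vu}+t\alpha_u$ leaves $s_v$, and hence $\tilde E$, unchanged. The penalty is strictly concave in $t$ near $0$, which contradicts local minimality.

These vectors are therefore linearly independent in $\mathbb R^J$, and there are at most $J$ of them. Counting backwards from the output gives the bound on $N(W)$. ∎

*Proof of (ii) of Theorem 3.1.* Suppose that nodes $1$ and $2$ of the last hidden layer survive and each has $J$ large incoming weights. Reversing the signs of all weights at a node does not change $E$, so we may assume $c_1,c_2>a$. Put $r_j=\partial\tilde E/\partial z_j$, and choose $y_j\in\{-1,1\}$ with $r_jy_j\le0$.

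By the independence proved in (i), the large incoming weights of node $i$ can move $s_i$ in any direction of $\mathbb R^J$. Let $\epsilon_1=1$ and $\epsilon_2=-1$. There is thus a straight line through $W$, changing only large weights, along which

$$\dot c_i=\epsilon_i,\qquad \dot s_{ij}=\epsilon_i\,\frac{y_j-h_{ij}}{c_i(1-h_{ij}^2)}\qquad(i=1,2).$$

Since $g'=1-g^2$, the derivative of $c_ig(s_{ij})$ is $\epsilon_iy_j$. Hence $\dot z=0$. Using $g''=-2gg'$ and $y_j^2=1$, we obtain

$$\ddot z_j=\sum_{i=1}^2\frac2{c_i}\Big[y_j-h_{ij}-\frac{h_{ij}(y_j-h_{ij})^2}{1-h_{ij}^2}\Big]
=y_j\sum_{i=1}^2\frac2{c_i}\,\frac{1-y_jh_{ij}}{1+y_jh_{ij}}.$$

The second derivative of $\tilde E$ along the line is therefore $\sum_jr_j\ddot z_j\le0$. That of the penalty is negative, a contradiction.

For $L=1$ there are at most $J$ surviving hidden nodes, so

$$N(W)\le J+J+(J-1)^2=J^2+1.\qquad∎$$

### 6.2. One hidden layer

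For a set $S$ of weights, identify $\mathbb R^S$ with the networks whose other weights vanish.

**Lemma 6.1.** Let each weight of $S$ lie on a path in $S$ to the output, and let $\mathcal N\subset(0,\infty)^S$ be compact. Suppose that $\mathcal N$ contains an exact fit $W^\circ$, and that every exact fit on $\partial\mathcal N$ has $P>P(W^\circ)$. Then the training set holds $|S|$ weights.

*Proof.* Write $E_0=\tilde E+\lambda P$. On the compact set $\partial\mathcal N\cap\{P\le P(W^\circ)\}$, the error $\tilde E$ has a positive lower bound. Thus, for small $\lambda$,

$$E_0>\lambda P(W^\circ)=E_0(W^\circ)\quad\text{on }\partial\mathcal N.$$

Fix such a $\lambda$, and let $\mathcal B=\mathcal N\times[-\delta,\delta]^{S^c}$. Since $\tilde E$ is locally Lipschitz and $|w|=o(|w|^{1/2})$ at $0$, for small $\delta$ we have

$$E_0(W_S,W_{S^c})\ge E_0(W_S,0)+\tfrac\lambda2P(W_{S^c})\quad\text{on }\mathcal B.$$

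It follows that $\min_{\mathcal B}E_0<\min_{\partial\mathcal B}E_0$. By (2.2), the same strict inequality holds for $E$ when $a$ is small. So $E$ has a local minimizer inside $\mathcal B$. Take $\rho$ to be the smallest coordinate occurring in $\mathcal N$.

For $a>0$, choose a level strictly between the two minima of $E$, and let $\mathcal U$ be the corresponding sublevel set in $\mathcal B$. It has nonempty interior and positive distance from $\partial\mathcal B$. For small $\eta$, a gradient step from $\mathcal U$ is shorter than this distance. It also does not increase $E$, because the Hessian is bounded on $\mathcal B$. Hence BGMSR never leaves $\mathcal U$. ∎

For fixed $\lambda$, the strict inequality in this proof also persists under small changes of the data. The examples obtained from the lemma are therefore not confined to a null set.

*Proof of Theorem 3.2.* Use the data (4.1). Let $S$ consist of the output weights $c_i=R\beta_i$ and the input weights $w_{ij}$, for $1\le i\le J$ and $j\in S_i$. Then $|S|=J^2+1$. For a small $\delta>0$, define $\mathcal N$ by

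$$|\beta_i-\beta_i^0|\le\delta,\qquad g(w_{ij})\ge1-\delta,\qquad w_{ij}\le R^2.$$

Below, $C$ depends only on $J$. An exact fit in $\mathcal N$ satisfies

$$\sum_{i:\,j\in S_i}(\beta_i-\beta_i^0)=D_j:=\sum_{i:\,j\in S_i}\beta_i\big(1-g(w_{ij})\big)\ge0.\tag{6.1}$$

Put $D=\sum_jD_j$, so that $D\le C\delta$. The indicator vectors of the sets $S_i$ are linearly independent, and hence $\|\beta-\beta^0\|\le CD$. Summing (6.1) gives $\sum_i|S_i|(\beta_i-\beta_i^0)=D$.

The derivative of the square root at $\beta_i^0$ is $|S_i|$. With $P_0=\sum_i(\beta_i^0)^{1/2}$ and $\delta$ fixed small enough, Taylor's formula gives

$$R^{-1/2}P\ge\sum_i\beta_i^{1/2}\ge P_0+D-CD^2\ge P_0+D/2.$$

At an exact fit on $\partial\mathcal N$, either $D\ge\delta/C$ or some $w_{ij}=R^2$. For large $R$, both cases give $R^{-1/2}P\ge P_0+\delta/(2C)$.

On the other hand, $g(w_{ij})=1-\epsilon$ and $\beta=\beta^0/(1-\epsilon)$ define an exact fit $W^\circ$ with

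$$R^{-1/2}P(W^\circ)\to P_0(1-\epsilon)^{-1/2}\qquad(R\to\infty).$$

Choose $\epsilon$ small and then $R$ large, and apply Lemma 6.1. ∎

*Proof of Theorem 3.3.* Use the data (4.2). Write $\beta_i=c_i/R$ and $t_i=w_{i1}$, and put $x_0=y_0=0$. The terms $o(1)$ refer to $K\to\infty$ and are uniform in $q$.

*Step 1: two exact fits.* For $i\le m$ take $t_i=K^{m-i+1/2}$. The matrix $(g(t_ix_j))$ tends to the invertible matrix with entries $1$ for $j\ge i$ and $0$ otherwise. The first $m$ samples are therefore fitted exactly with $\beta_i=(-1)^{i-1}+o(1)$.

For $k\ge2$, choose $w_{ik}$ so that

$$g(w_{ik})=\operatorname{sgn}(\beta_i)\,\frac{m-1/8}{\sum_{l\le m}|\beta_l|}.$$

These weights stay bounded as $K\to\infty$. We obtain an exact fit $W^\circ$ with

$$P(W^\circ)=\sqrt R\,(m+o(1)).\tag{6.2}$$

Alternatively, set these $w_{ik}$ to zero and fit the last $p-1$ samples with one extra node, which has output weight $Rm$ and is connected only to inputs $2,\dots,p$. This uses at most $2m+p\le2J+1$ weights and proves (ii).

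*Step 2: every equally cheap exact fit is dense.* Let $W$ be an exact fit with $P(W)\le P(W^\circ)$. By sign reversal, assume that all $t_i\ge0$. From (6.2),

$$\sum_i|\beta_i|^{1/2}\le m+o(1),\qquad\text{and so}\qquad \sum_i|\beta_i|\le m^2+o(1).\tag{6.3}$$

For $j\le m$ put $d_{ij}=g(t_ix_j)-g(t_ix_{j-1})\in[0,1]$. Then $\sum_i\beta_id_{ij}=(-1)^{j-1}$.

We have $g(t)\le t$ and $1-g(t)\le1/t$ for $t>0$. So $d_{ij}>K^{-1/2}$ requires both $t_ix_j>K^{-1/2}$ and $t_ix_{j-1}<K^{1/2}$. For a given $i$, the indices $j$ with this property differ by at most one. The sets

$$G_j=\{i:\ d_{ij}>K^{-1/2},\ (-1)^{j-1}\beta_i>0\}$$

are consequently disjoint, and

$$\sum_{i\in G_j}|\beta_i|\,d_{ij}\ge1-o(1).\tag{6.4}$$

By subadditivity of the square root, each $G_j$ contributes at least $1-o(1)$ to the first sum in (6.3). Hence each contributes $1+o(1)$. Since

$$\sum_{i\in G_j}|\beta_i|\le\max_{i\in G_j}|\beta_i|^{1/2}\sum_{i\in G_j}|\beta_i|^{1/2},$$

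each $G_j$ contains a node $i_j$ with $|\beta_{i_j}|=1+o(1)$. By (6.3), all other nodes together have $\sum|\beta_i|=o(1)$.

Now (6.4) gives $d_{i_jj}\to1$. As $x_j\le1$, this forces $t_{i_j}\to\infty$. For $k\ge2$, the sample with input $e_k$ gives

$$\sum_{j=1}^m|g(w_{i_jk})|\ge m-\tfrac18-o(1).$$

Each term is at most $1$, so each is at least $7/8-o(1)>g(1)$. For a sufficiently large fixed $K$, all weights of the nodes $i_1,\dots,i_m$ thus exceed $1$ in modulus.

*Step 3: small $\lambda$ and $a$.* Fix $q\ge m$. Global minimizers exist because $E$ is continuous and coercive. By (2.2), each satisfies

$$\tilde E(W)+\lambda P(W)\le\lambda\big(P(W^\circ)+q(p+1)\sqrt a\big).$$

As $(\lambda,a)\to(0,0)$, they remain bounded, and every limit point is an exact fit covered by Step 2. The conclusion of Step 2 is an open condition on $W$, so (i) follows. The final count is $m(p+1)=m(J-m+2)$. ∎

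### 6.3. Rigid trees

We first work in an auxiliary model, in which every node has a direct input and the last sample is processed linearly. Let $n=J-2$. For $x\in\mathbb R^J$, write $\bar x$ for its first $n$ coordinates. Put

$$\gamma(s)=\big(g(s_1),\dots,g(s_{J-1}),s_J\big).$$

A *tree of height $0$* is a vector $x\in\mathbb R^J$, called its root feature. It has no weights, and its output is $h=x$. A *tree of height $l\ge1$* has a root feature $x$, root weights $u_0,\dots,u_{n-1}$, and $n-1$ subtrees of height $l-1$ with outputs $h_k$. Its root value and output are

$$s=u_0x+\sum_{k=1}^{n-1}u_kh_k,\qquad h=\gamma(s).$$

Different vertices have separate weights but may share a feature. A vector used at two heights counts as two features.

Let $\theta\in(0,\infty)^J$. A tree with specified positive weights is *$\theta$-rigid* if $\theta\cdot h$, as a function of all the weights, has value zero, gradient zero and negative definite Hessian there. At height $0$ this just means $\theta\cdot x=0$.

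**Lemma 6.2.** If $\tilde\theta$ is close to $\theta$, a $\theta$-rigid tree can be made $\tilde\theta$-rigid by changing only its weights and the feature at its root. The changes tend to zero as $\tilde\theta\to\theta$.

*Proof.* Add $te_J$ to the feature at the root. At height $0$, solve for $t$. At positive height, the function to be maximized becomes $\tilde\theta\cdot h+t\tilde\theta_Ju_0$. Its nondegenerate local maximum persists and depends smoothly on $(\tilde\theta,t)$. The maximal value has $t$-derivative $\tilde\theta_Ju_0>0$. By the implicit function theorem, some small $t$ makes this value zero. ∎

Put $\psi(t)=g(t)-tg'(t)$. This function is odd and strictly increasing, with

$$\psi'(t)=2tg(t)g'(t),\qquad \psi(+\infty)=1,\qquad \psi(t)\sim\tfrac23t^3\quad(t\to0).$$

Call $s\in\mathbb R^J$ *$\theta$-balanced* if

$$\sum_{j<J}\theta_j\psi(s_j)=0,\qquad\theta\cdot\gamma(s)=0.\tag{6.5}$$

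Near a balanced vector with $s_{J-1}\ne0$, these equations determine $s_{J-1}$ and then $s_J$ as smooth functions of $\bar s$. Define $\theta'_j=\theta_jg'(s_j)$ for $j<J$, and $\theta'_J=\theta_J$. Subtracting the equations (6.5) gives

$$\theta'\cdot s=0.\tag{6.6}$$

**Lemma 6.3.** Let $l\ge1$, $d\in(0,\infty)^n$ and $\theta\in(0,\infty)^J$, with $\theta_{J-1}<\theta_1+\dots+\theta_n$. There are a $\theta$-balanced vector $s$ and a set $\mathcal X$ of at most $(l-1)n^2$ features such that:

(i) $\bar s$ is a positive multiple of $d$, and $s_{J-1}\le-1$;

(ii) every $\theta$-balanced vector close enough to $s$ is the root value of a $\theta$-rigid tree of height $l$ with at most $n$ features outside $\mathcal X$.

*Proof.* We use induction on $l$. Extend $d$ to a basis $d,d_1,\dots,d_{n-1}$ of $\mathbb R^n$ in which $d_1$ has positive entries.

*Step 1: the root value.* For $T\ge1$, let $\sigma>0$ solve

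$$\sum_{j\le n}\theta_j\psi\big((\sigma d)_j\big)=\theta_{J-1}\psi(T).$$

By the hypothesis on $\theta$, the solution exists and tends to some $\sigma_\infty\in(0,\infty)$ as $T\to\infty$. Let $s$ be the balanced vector with $\bar s=\sigma d$ and $s_{J-1}=-T$. Then $\theta'_1,\dots,\theta'_n$ have positive limits, while

$$\tau:=\theta'_{J-1}=\theta_{J-1}g'(T)$$

tends to zero exponentially. In Steps 2 and 3, all implied constants are independent of $T$.

*Step 2: the subtrees.* We construct $\theta'$-rigid trees of height $l-1$ with outputs $h_1,\dots,h_{n-1}$. Their span will have a basis $v_1,\dots,v_{n-1}$ with

$$\bar v_k\to d_k,\qquad (v_k)_{J-1}=O(\tau^{-1/3})\qquad(T\to\infty).\tag{6.7}$$

For $l=1$, take $\bar h_k=d_k$ and $(h_k)_{J-1}=0$, and choose the last coordinate so that $\theta'\cdot h_k=0$. Put $v_k=h_k$ and $\mathcal X=\emptyset$.

For $l>1$ and large $T$, the induction hypothesis applies to $\theta'$ and $d_1$. It gives a set $\mathcal X'$ and a $\theta'$-balanced vector $s'$ with $\bar s'=\sigma'd_1$ and $s'_{J-1}\le-1$. Since $\psi(1)\le|\psi(s'_{J-1})|\le1$, the first equation of (6.5) yields $\sigma'\asymp\tau^{1/3}$. Put $h_1=\gamma(s')$ and $v_1=h_1/\sigma'$. Then (6.7) holds for $k=1$.

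The images $h$ under $\gamma$ of $\theta'$-balanced vectors near $s'$ are smoothly parametrized by $\bar h$. Differentiating the first equation of (6.5) shows that their tangent vectors at $h_1$ satisfy

$$\sum_{j<J}\theta'_j\,s'_j\,g(s'_j)\,\dot h_j=0.$$

Therefore

$$|\dot h_{J-1}|=O(\sigma'^2/\tau)\,\|\dot{\bar h}\|=O(\tau^{-1/3})\,\|\dot{\bar h}\|.$$

For $k\ge2$, let $h_k$ be the member of this family with $\bar h_k=\bar h_1+\kappa d_k$, and put $v_k=(h_k-h_1)/\kappa$. For sufficiently small $\kappa=\kappa(T)>0$, (6.7) holds, and by induction every $h_k$ is the output of a $\theta'$-rigid tree. Let $\mathcal X$ be the set of all features of these trees. Then

$$|\mathcal X|\le|\mathcal X'|+(n-1)n\le(l-1)n^2.$$

*Step 3: concavity at the root.* The Hessian of $\theta\cdot\gamma$ at $s$ is

$$Q(v)=\sum_{j<J}\theta_jg''(s_j)v_j^2\le-c\|\bar v\|^2+2\tau v_{J-1}^2,$$

where $c>0$ and subscripts denote coordinates. Take $v=\alpha_0s+\sum_k\alpha_kv_k$. The vectors $\bar s,\bar v_1,\dots,\bar v_{n-1}$ tend to a basis, and $T=O(\tau^{-1/3})$. Thus (6.7) gives

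$$Q(v)\le\big(-c'+O(\tau^{1/3})\big)\|\alpha\|^2,\qquad c'>0.$$

Fix $T$ large. Then $s,h_1,\dots,h_{n-1}$ are linearly independent, and $Q$ is negative definite on their span.

*Step 4: assembling the tree.* Set

$$u_0=1,\qquad u_k=\epsilon\ \ (k\ge1),\qquad x=s-\epsilon\sum_kh_k.$$

The root value is $s$, so $\theta\cdot h=0$. The derivatives of $\theta\cdot h$ in the root weights are $\theta'\cdot x$ and $\theta'\cdot h_k$. They vanish by (6.6) and the rigidity of the subtrees. The derivatives in the subtree weights vanish because each $\theta'\cdot h_k$ has zero gradient. For the same reason, the mixed second derivatives of the root value contribute nothing to the Hessian.

Consider a variation $\dot u$ of the root weights and $\omega$ of the subtree weights. Put $\zeta=\dot u_0x+\sum_k\dot u_kh_k$, and let $B$ be the differential of $\sum_kh_k$. The Hessian of $\theta\cdot h$ on this variation is

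$$Q(\zeta+\epsilon B\omega)+\epsilon\sum_kD^2(\theta'\cdot h_k)[\omega,\omega]
\le-c_1\|\zeta\|^2+(C\epsilon^2-c_2\epsilon)\|\omega\|^2.$$

The positive constants do not depend on $\epsilon$, since $\zeta$ lies in the span from Step 3. Moreover, $\zeta=0$ only if $\dot u=0$. The tree is therefore $\theta$-rigid for a small fixed $\epsilon>0$.

*Step 5: nearby root values.* Let $\tilde s$ be $\theta$-balanced and close to $s$, with associated vector $\tilde\theta'$. By Lemma 6.2, make the subtrees $\tilde\theta'$-rigid, with outputs $\tilde h_k$. Use the root feature $\tilde s-\epsilon\sum_k\tilde h_k$. This introduces at most $n$ features outside $\mathcal X$. The value and gradient vanish as in Step 4, and the Hessian remains negative definite by continuity. ∎

### 6.4. Deep networks

*Proof of Theorem 3.4.*

*Step 1: an isolated solution.* Apply Lemma 6.3 with $l=L$ and $\theta=(1,\dots,1)$. The first $n$ coordinates of the available outputs fill an open subset of $\mathbb R^n$. We can therefore choose $n$ rigid trees with linearly independent outputs $h_1,\dots,h_n$. Together they use at most $Ln^2$ features.

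Let $u$ collect their weights and $n$ further weights $c_k$, and put $Z(u)=\sum_kc_kh_k$. Let $u^\circ$ consist of the specified tree weights and $c_k=1$. Near $u^\circ$,

$$\theta\cdot Z(u)=\sum_kc_k\,\theta\cdot h_k\le0,$$

with equality only if every tree has its specified weights. Independence of the $h_k$ then determines the $c_k$ from $Z(u)$. Hence $u^\circ$ is the only solution of $Z(u)=Z(u^\circ)$ in some closed ball $U$ about $u^\circ$, which we take inside the positive orthant.

*Step 2: realization by a layered network.* We use the familiar fact that a sigmoid transmits small signals almost linearly. Let $R$ be large, and build a network as follows.

- A feature $x$ used at height $l\ge0$ becomes an input node with activation vector $R^{-l}(x_1,\dots,x_{J-1},x_J/R)$.
- A vertex of height $l\ge1$ becomes a node of hidden layer $l$. The tree weights $u_k$ with $k\ge1$, and the output weights $c_k$, are retained.
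- The root feature of a vertex $v$ of height $l\ge1$ reaches it along a private path through $l-1$ extra hidden nodes. The $l$ weights of this path are

$$R\,u_{v,0}^{1/l}\,e^{y_{v,i}}\quad(1\le i\le l),\qquad \sum_iy_{v,i}=0.$$

Let $S$ be the set of all these weights. Then $(u,y)$ is a coordinate system on $(0,\infty)^S$. Counting only the edges from the leaves gives

$$|S|\ge n(n-1)^L=(J-2)(J-3)^L.$$

Let $\mathcal N$ be given by $u\in U$ and $\|y\|\le1$. On $\mathcal N$, the arguments of $g$ are $O(1/R)$ at all extra nodes, and also at all nodes for sample $J$. Since $g(t)=t+O(t^3)$, we have, uniformly on $\mathcal N$ as $R\to\infty$,

$$(z_1,\dots,z_{J-1},Rz_J)\to Z(u),\qquad
R^{-1/2}P\to\sum_vu_{v,0}^{1/(2l_v)}\sum_{i=1}^{l_v}e^{y_{v,i}/2},\tag{6.8}$$

where $v$ runs over the vertices of height $l_v\ge1$.

*Step 3: the training set.* Let $W^\circ$ have coordinates $(u^\circ,0)$, and take its outputs as the targets. Suppose that, for arbitrarily large $R$, some exact fit on $\partial\mathcal N$ has $P\le P(W^\circ)$. Let $(u,y)$ be a limit of their coordinates.

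The first limit in (6.8) gives $Z(u)=Z(u^\circ)$, so $u=u^\circ$. Since the point lies on the boundary, $\|y\|=1$. But the arithmetic–geometric mean inequality gives

$$\sum_ie^{y_{v,i}/2}\ge l_v,$$

with strict inequality whenever $y_v\ne0$. By the second limit in (6.8), this contradicts $P\le P(W^\circ)$. Lemma 6.1 therefore applies for large $R$, in every architecture that contains $S$.

Finally, append $J$ further inputs with activation vectors $e_1,\dots,e_J$. Their weights lie outside $S$, so the conclusion is unaffected, and $p\le Ln^2+J\le LJ^2$. Connect these inputs to one hidden node, and join that node to the output by a single path of $L$ weights. If the path weights are large enough, the range of this path contains all the targets, which lie in $(-1,1)$. Each of the $J$ input weights can then be chosen to fit its own sample. This gives an exact fit with at most $J+L$ nonzero weights. ∎
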